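\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{A square root bound for the stabilizability radius of generic linear switched systems of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

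\begin{document}
\maketitle

\begin{abstract}
For a set of $m$ real $n\times n$ matrices, Dettmann and Zhang showed that the lower spectral radius is at most $m$ times the stabilizability radius, and that the two radii agree if one matrix has rank one. We ask what happens at higher ranks. We prove that $m$ can be replaced by $\sqrt m$ whenever the system is Zariski dense on the image of a product of minimal rank. The bound therefore holds for almost every set of matrices with prescribed ranks, in every dimension. It also holds for every irreducible set with a product of rank at most three. The constant $\sqrt m$ is optimal for all $m\geq2$ and $n\geq3$, and the bound can fail for reducible sets. The proof estimates how much information a stabilizing switching law can contain about a random matrix product.
\end{abstract}

\section{Introduction}

A linear switched system is controlled by choosing, at each step, one matrix from a given set. Background and applications can be found in \cite{SG} and \cite{J}. For $\cM=\{M_1,\dots,M_m\}\subset\R^{n\times n}$ with $m\geq2$, the system is
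\begin{equation}
x(t+1)=M_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad \sigma(t)\in\{1,\dots,m\}.
\end{equation}
Write $\cM^t$ for the set of products of length $t$. The lower spectral radius, or joint spectral subradius, is
\begin{equation}
\check\rho=\lim_{t\to\infty}\min_{A\in\cM^t}\|A\|^{1/t},
\end{equation}
and the stabilizability radius of Jungers and Mason \cite{JM} is
\begin{equation}
\tilde\rho=\sup_{x_0}\inf\{\lambda\geq0 \mid \exists\,\sigma(\cdot),\,c>0 \text{ such that } \|x(t)\|\leq c\lambda^t\|x_0\|\ \ \forall t\geq0\}.
\end{equation}
Thus $\check\rho$ is the best rate of a switching law chosen in advance, and $\tilde\rho\leq\check\rho$ is the best rate when the law may depend on the state. Their ratio measures the benefit of feedback. It can exceed one, by an example of Stanford \cite{S}.

For invertible matrices, Ref.~\cite{DJM} gives $\tilde\rho\geq(\sum_i|\det M_i|^{-1})^{-1/n}$. The continuity of $\check\rho$ is studied in \cite{BM}, and in \cite{Mo} for pairs containing a rank one matrix. Dettmann and Zhang \cite{DZ} compared the two radii directly, allowing singular matrices. They proved that
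\begin{equation}\label{eq:DZ}
\tilde\rho\geq\check\rho/m \ \text{ for every }\cM,\qquad\qquad \tilde\rho=\check\rho\ \text{ if some $M_i$ has rank one.}
\end{equation}
Their motivating example lies between these two statements.

\begin{example}\label{ex:intro}
(From \cite{DZ}) Let $M_1=\operatorname{diag}(1/2,2,0)$, and let $M_2$ be the rotation by $\pi/6$ about the third axis.
\end{example}

Here $\check\rho=1$ and the least rank is two. Inequality \eqref{eq:DZ} gives $\tilde\rho\geq1/2$, whereas the determinant bound on the invariant plane gives $\tilde\rho\geq1/\sqrt2$. Most singular systems have no invariant subspace to restrict to, and their determinants say little about $\check\rho$. We therefore ask:
\begin{itemize}
\item Rank one reduces the factor $m$ to $1$. What is the factor for rank two?
\item For typical systems, does the factor climb back to $m$ as the rank increases?
\end{itemize}

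In this paper we show that, for typical systems, the factor does not grow beyond $\sqrt m$. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
\frac{\check\rho}{\sqrt m}\leq\tilde\rho\leq\check\rho
\end{equation}
for every set which is Zariski dense in the sense of Definition~\ref{def:dense}. We deduce \eqref{eq:main} for almost every set with prescribed ranks, for every irreducible set with a product of rank at most three, and at every point of continuity of $\check\rho$. For $n\geq3$, any smaller constant fails on an open set of systems. To our knowledge, \eqref{eq:DZ} was the best available bound on $\check\rho/\tilde\rho$ in terms of $m$, even for generic systems.

The idea is as follows. Suppose $\tilde\rho<1$. A volume count, as in \cite{DJM,DZ}, gives many products of length $T$ whose two largest singular values have product at most about $m^T$. We multiply these at random, and then apply a law that stabilizes the leading direction of the result. This should lengthen the product without increasing its norm. A similar cancellation is produced in \cite{BM} by perturbing the matrices, which we are not allowed to do. The danger is that the stabilizing law expands the other directions too much. We show that it can do so only if it contains a great deal of information about the random product, while a law of length $S$ contains at most $S\log_2m$ bits.

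The information estimate uses Hochman's entropy method \cite{H}, applied to partial entropies of the kind studied by Ledrappier and Lessa \cite{LL}. Its $2\times2$ case is due to Hochman and Solomyak \cite{HS}, and the case of one projection for $3\times3$ matrices to Li, Pan and Xu \cite{LPX}. A related projection theorem for affine systems in all dimensions appears in \cite{LPZ}. These results do not cover our situation, so we give a full proof. It borrows non-conformal partitions from Rapaport \cite{R} (see also \cite{F}), and averaged entropy and the reduction to two point measures from Varj\'u \cite{V}.

Norms are Euclidean and logarithms have base $2$. Singular values are listed in decreasing order, $s_1\geq s_2\geq\cdots$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$, and $c,C$ denote positive constants that may change. Entropy and mutual information are denoted by $H$ and $\mathbf I$. A set of matrices is irreducible if it has no common invariant subspace other than zero and the whole space.

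In section 2 we construct the products to be multiplied at random. Section 3 defines the information rates, and sections 4 and 5 bound them from below. Section 6 proves \eqref{eq:main} and its corollaries. Section 7 contains examples on the optimality of the constant and the need for a hypothesis.

\section{Products of minimal rank}

Let $r$ be the least rank of a product of matrices in $\cM$. If $r=0$, both radii vanish. Otherwise, write a product of rank $r$ as $P=EF$, with $E\in\R^{n\times r}$ and $F\in\R^{r\times n}$, and put
\begin{equation}
\cB_t=\{FAE\mid A\in\cM^t\},\qquad \Gamma_t=\bigcup_{s\geq t}\cB_s,\qquad\Gamma=\Gamma_0,
\end{equation}
where $\cM^0=\{I\}$. Then $\Gamma_s\Gamma_t\subseteq\Gamma_{s+t}$. Since $E(FAE)F=PAP$, every element of the semigroup $\Gamma$ is invertible. The same identity shows that, if $\check\rho\geq1$,
\begin{equation}\label{eq:low}
\|g\|\geq c\check\rho^{\,t}\quad\text{for all }g\in\Gamma_t.
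\end{equation}
For invertible matrices we may take $P=E=F=I$.

\begin{definition}\label{def:dense}
The set $\cM$ is Zariski dense if $r\geq1$ and, for some choice of $P=EF$, no nonzero homogeneous polynomial on $\R^{r\times r}$ vanishes on all of $\Gamma$.
\end{definition}

The following uniformity is well known; compare \cite{JM}.

\begin{lemma}\label{lem:unif}
Suppose $\tilde\rho<1$. Then the same holds for all nearby $m$-tuples. Moreover, there is $C$ such that for every $t$ and $x\in\R^r$, some $B\in\cB_t$ satisfies $\|Bx\|\leq C\|x\|$.
\end{lemma}
\begin{proof}
Each unit vector of $\R^n$ is sent to a vector of norm less than $1/2$ by some product. By compactness, finitely many words suffice, and they also work for nearby tuples. Concatenating them gives exponential decay with uniform constants. Apply this to $Ex$.
\end{proof}

Both radii are homogeneous under scaling of $\cM$, so the lemma shows that $\tilde\rho$ is upper semicontinuous.

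We use Gauss decompositions $G=LDU$, where $L$ and $U$ are lower and upper unipotent, and $D$ is diagonal with entries $D(i)\neq0$. Call $G$ \emph{$\delta$-diagonal} if $\|L-I\|$, $\|U-I\|$ and all $|D(i+1)/D(i)|$ are at most $\delta$. If $U_1L_2=L'D'U'$, then
\begin{equation}\label{eq:gauss}
(L_1D_1U_1)(L_2D_2U_2)=(L_1D_1L'D_1^{-1})\,(D_1D'D_2)\,(D_2^{-1}U'D_2U_2).
\end{equation}
When both factors are $2\delta$-diagonal, the outer brackets on the right differ from $L_1$ and $U_2$ by $O(\delta^2)$. Fix a sufficiently small $\delta$, depending only on $r$. Splitting off the first or the last factor shows by induction that every product of $\delta$-diagonal matrices is $2\delta$-diagonal.

\begin{definition}
An alphabet is a finite set $\cG$ of $r\times r$ matrices with positive determinant, each a product of $\delta$-diagonal matrices, with the following properties after normalization to determinant one.
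\begin{enumerate}
\item It generates a Zariski dense subgroup of $SL_r(\R)$.
\item For some $c>0$, the products $W,W'$ of any two distinct words of length $N$ satisfy $\|W\pm W'\|\geq c^N$.
\end{enumerate}
We put $h=\log|\cG|$, and write $\lambda_1>\dots>\lambda_r$ for the Lyapunov exponents of independent uniform products of the unnormalized letters.
\end{definition}

\begin{lemma}\label{lem:alph}
Suppose $\cM$ is Zariski dense, $r\geq2$, $\tilde\rho<1$ and $\check\rho>\sqrt m$. In a suitable basis of $\R^r$, for every large $T$ there is an alphabet $\cG\subset\Gamma_T$ with
\begin{equation}\label{eq:alph}
2\lambda_1\leq T\log m+\min\{h,\lambda_1-\lambda_2\}+O(\log T).
\end{equation}
\end{lemma}
\begin{proof}
All constants in this proof are independent of $T$. Let $\Gamma^+$ consist of the elements of $\Gamma$ with positive determinant. Suppose some $R\in\Gamma$ has negative determinant. If a polynomial $p$ vanishes on $\Gamma^+$, then $p(X)p(RX)$ vanishes on $\Gamma$, so $\Gamma^+$ is also dense. In this case we replace each $B\in\cB_T$ of negative determinant by $RB$. Thus we may assume $\cB_T\subset\Gamma^+$.

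A Zariski dense semigroup contains a matrix $\gamma$ whose eigenvalues have distinct moduli \cite[Chapter 6]{BQ}. Choose such a $\gamma\in\Gamma^+$, and a basis in which it is diagonal with decreasing moduli.

\emph{Making the products $\delta$-diagonal.} This step follows the idea of \cite{AMS}. Let $\Delta_k$ denote the leading $k\times k$ minor, and put $e_{[k]}=e_1\wedge\dots\wedge e_k$. For endomorphisms $X_k$ of $\bigwedge^k\R^r$ of norm one,
\[
\prod_{k=1}^r\big\langle e_{[k]},(\wedge^kV)X_k(\wedge^kV')e_{[k]}\big\rangle
\]
is a nonzero polynomial, homogeneous in $V$ and in $V'$. By density and compactness there is a finite subset of $\Gamma^+$ from which, for every invertible $B$, we can choose $V,V'$ with $|\Delta_k(VBV')|\geq c\|\wedge^kB\|$ for all $k$. The entries of the unipotent factors of $VBV'$ are ratios of $k\times k$ minors to $\Delta_k$, so they are bounded. Its diagonal factor has $|D(k)|=|\Delta_k/\Delta_{k-1}|\asymp s_k(B)$. Hence, for a fixed large $p$,
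\[
G(B)=\gamma^pVBV'\gamma^p
\]
is $\delta$-diagonal, and its diagonal factor still has $|D(k)|\asymp s_k(B)$.

\emph{Counting.} By Lemma~\ref{lem:unif}, the sets $S_B=\{x\mid\|x\|\leq1,\ \|Bx\|\leq C\}$ with $B\in\cB_T$ cover the unit ball. Sort the matrices $B$ according to $V'$ and the integers
\[
a_1=\lfloor\log s_1(B)\rfloor,\qquad a_2=\lfloor\log\max\{1,s_2(B)\}\rfloor.
\]
There are $O(T^2)$ classes, so one class covers a volume of at least $c/T^2$. Each $S_B$ in it has volume $O(2^{-a_1-a_2})$, whence
\begin{equation}\label{eq:count1}
a_1+a_2\leq T\log m+O(\log T).
\end{equation}
Put $\epsilon=2^{a_2-a_1}$, and let $v(B)$ be a leading right singular vector of $B$. For a large constant $K$, select a maximal subfamily of this class whose lines $\R v(B)$ make angles at least $K\epsilon$ with each other. Every $S_B$ in the class lies in a slab of width $O(K\epsilon)$ orthogonal to a selected line. So the number $2^h$ of selected matrices satisfies
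\begin{equation}\label{eq:count2}
h\geq a_1-a_2-O(\log T).
\end{equation}
By \eqref{eq:low}, \eqref{eq:count1} and $\check\rho>\sqrt m$, this tends to infinity. Our provisional letters are the matrices $G(B)$ for the selected $B$.

\emph{Separation.} Let $\mathcal O$ be the compact set of directions of the rows $e_1^\top U$, where $U$ is upper unipotent and $\|U-I\|\leq2\delta$. Right multiplication by a $\delta$-diagonal matrix maps $\mathcal O$ into itself. For such a row $\xi$ we have $\|\xi G(B)\|\asymp s_1(B)$. Therefore $\xi\gamma^pVB$ makes an angle $O(\epsilon)$ with the line $\R v(B)^\top$. Since $V'$ is common to all the letters, the sets $\mathcal OG(B)$ are pairwise disjoint if $K$ is large enough. Given two distinct words of length $N$, consider the last place at which they differ. The remaining letters act by bi-Lipschitz maps on directions, so the directions of $e_1^\top W$ and $e_1^\top W'$ are at least $c_T^N$ apart, for some $c_T>0$. This gives the second property of an alphabet. The argument remains valid if letters are multiplied on the left by $\delta$-diagonal matrices.

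\emph{Density.} Choose two matrices generating a dense subgroup of $SL_r(\R)$. By Burnside's theorem, the conjugation actions of certain words in them form a basis of $\operatorname{End}(\mathfrak{sl}_r)$. Taking a determinant and clearing denominators gives a nonzero bihomogeneous polynomial $q(X,X')$ such that invertible $X,X'$ act irreducibly on $\mathfrak{sl}_r$ whenever $q(X,X')\neq0$.

Take a finite set $\mathcal E\subset\Gamma^+$, with all leading minors nonzero, on which no nonzero homogeneous polynomial of degree at most $\deg q$ vanishes identically. Replacing $\mathcal E$ by $\gamma^{p'}\mathcal E\gamma^{p'}$ for a large $p'$ makes its elements $\delta$-diagonal. Multiplying two of our letters on the left by suitable elements of $\mathcal E$, we obtain a pair at which $q\neq0$. The normalized letters now generate an infinite group acting irreducibly on $\mathfrak{sl}_r$. The Lie algebra of its Zariski closure is nonzero and invariant, so it equals $\mathfrak{sl}_r$.

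We have obtained an alphabet. By \eqref{eq:gauss}, $\lambda_1=a_1+O(1)$ and $\lambda_2\leq a_2+O(1)$. Together with \eqref{eq:count1} and \eqref{eq:count2}, this proves \eqref{eq:alph}.
\end{proof}

\section{Information about a random product}

In sections 3 to 5 we fix an alphabet, and constants may depend on it. Put $\chi_i=\lambda_i-\lambda_{i+1}$. For random quantities, $o(\cdot)$ refers to convergence in probability.

Let $(G_t)_{t\in\mathbb Z}$ be independent uniform letters, and let $\cA_t$ be the $\sigma$-algebra generated by the letters up to time $t$. The product $W_t=G_1\cdots G_t$ determines its letters. By \eqref{eq:gauss}, the upper factor of $G_{-k}\cdots G_0$ converges to a matrix $U_0$ as $k\to\infty$. Write
\[
U_0W_t=L_tD_tU_t,\qquad L=\lim_{t\to\infty}L_t.
\]
A superscript $(t)$ means that an object is computed from the shifted sequence $(G_{t+k})_{k\in\mathbb Z}$. Then $U_t=U_0^{(t)}$, $D_{t+k}=D_tD_k^{(t)}$, and
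\begin{equation}\label{eq:cocycle}
L=L_tD_tL^{(t)}D_t^{-1}.
\end{equation}
Formula \eqref{eq:gauss} also gives the following facts.
\begin{itemize}
\item The unipotent factors are bounded, and $|D_t(i)|\asymp s_i(W_t)$.
\item The quantities $L_t$, $U_t$ and $\log|D_t(i)|$ are Lipschitz functions of $U_0$, uniformly in $t$ and $W_t$. The signs of the $D_t(i)$ do not depend on $U_0$.
\item At each step, $|D_t(i+1)/D_t(i)|$ is divided by a bounded factor which is at least $2$.
\end{itemize}
By the ergodic theorem, $t^{-1}\log|D_t(i)|\to\lambda_i$ almost surely and in $L^1$.

For $1\leq a<b\leq r$, let $L[a,b]$ be the submatrix with rows and columns $a,\dots,b$. On lower triangular matrices this restriction respects products and inverses. We consider two kinds of \emph{block}: the first column $\mathsf c_{ab}$ of $L[a,b]$, and the last row $\mathsf r_{ab}$ of $L[a,b]^{-1}$. When $b=a+1$, both amount to the single number $Y_a=L_{a+1,a}$, and the block is called \emph{short}. A block with $a=b$ is understood to be absent.

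\begin{definition}
A pattern $\cP$ is a set of blocks whose open intervals $(a,b)$ are disjoint, and at most one of which is not short. Let $Y_\cP$ be the list of their values. The weight and the information rate of $\cP$ are
\[
w(\cP)=\sum_{\text{blocks of }\cP}(\lambda_a-\lambda_b),\qquad\kappa(\cP)=\mathbf I(G_1;Y_\cP\mid\cA_0).
\]
\end{definition}

For a discrete variable $V$, we write $\Prob(V\mid\cF)$ for the conditional probability of the value that occurs. The information which a random variable $X$ gives about $W_N$ is
\[
\iota_N(X)=hN+\log\Prob(W_N\mid X,\cA_0).
\]
By \eqref{eq:cocycle}, $Y_\cP$ and $Y_\cP^{(t)}$ determine each other given $\cA_t$. The chain rule and the ergodic theorem therefore give
\begin{equation}\label{eq:smb}
\iota_N(Y_\cP)=\sum_{t<N}\big(h+\log\Prob(G_{t+1}\mid Y^{(t)}_\cP,\cA_t)\big)=\kappa(\cP)N+o(N).
\end{equation}
We also use a standard coding inequality. If $p$ is an $\cF$-measurable probability vector on the values of $V$, then $p(V)/\Prob(V\mid\cF)$ has expectation at most one. Hence, even if all these objects depend on $N$,
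\begin{equation}\label{eq:code}
\log p(V)\leq\log\Prob(V\mid\cF)+o(N).
\end{equation}

Let $X$ and the patterns $\cP_0,\dots,\cP_{N-1}$ be random and depend on $N$, with the number of changes in the sequence $\cP_t$ bounded. We say that $X$ \emph{tracks} $(\cP_t)$ if there are estimates $\hat Y_{\cP,t}$, measurable with respect to $(X,\cA_t)$ for each fixed $\cP$, such that for every $\epsilon>0$,
\[
\#\{t<N\mid\|\hat Y_{\cP_t,t}-Y^{(t)}_{\cP_t}\|>\epsilon\}=o(N).
\]

\begin{lemma}\label{lem:track}
If $X$ tracks $(\cP_t)$, then $\iota_N(X)\geq\sum_{t<N}\kappa(\cP_t)-o(N)$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$, and write $\omega_t=(\dots,G_{t-1},G_t)$. For each $\cP$, mix the conditional law of $G_1$ given $(\omega_0,Y_\cP)$ with a small amount of the uniform law, and approximate the result in $L^1$ by a continuous function. This gives probability vectors $p_\cP(\,\cdot\mid\omega,y)$, uniformly continuous and bounded away from zero, with
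\[
h+\E\log p_\cP(G_1\mid\omega_0,Y_\cP)\geq\kappa(\cP)-\epsilon.
\]
For each deterministic sequence of patterns, $\prod_{t<N}p_{\cP_t}(G_{t+1}\mid\omega_t,\hat Y_{\cP_t,t})$ defines a probability vector on words which is measurable with respect to $(X,\cA_0)$. Let $p$ be the average of these vectors over the $N^{O(1)}$ possible sequences.

For the sequence that actually occurs, replacing the estimates by the true values changes the logarithm of the product by $o(N)$. Applying the ergodic theorem on each interval where $\cP_t$ is constant gives
\[
hN+\log p(W_N)\geq\sum_{t<N}\kappa(\cP_t)-\epsilon N-o(N).
\]
Now use \eqref{eq:code}.
\end{proof}

\begin{lemma}\label{lem:row}
Let $\xi=(\xi_a,\dots,\xi_b)$ be a nonzero row determined by $(X,\cA_0)$, and put $f=\xi L[a,b]$. Let $j(t)$ be the least index maximizing $\log|f_j|+\lambda_jt$. Then $j(t)$ is non-increasing, $X$ tracks $(\mathsf r_{a,j(t)})$, and
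\begin{equation}\label{eq:row}
\sum_{t<N}(\lambda_a-\lambda_{j(t)})\geq\min\Big\{\chi_aN,\ \log\frac{\max_j|f_j|}{|f_a|}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The slopes $\lambda_j$ are strictly decreasing, so $j(t)$ is non-increasing. For the same reason, for all but $O(\epsilon N)$ times $t<N$, the maximum exceeds the other terms by at least $\epsilon N$. With probability tending to one, at all these times the entry $j(t)$ of $fD_t$ exceeds the others by an exponentially large factor. Restricting \eqref{eq:cocycle} to $[a,b]$ gives
\[
\xi L_tD_t=fD_t(L^{(t)})^{-1}.
\]
The left side is determined by $(X,\cA_t)$. Dividing it by its entry $j(t)$ gives row $j(t)$ of $L^{(t)}[a,b]^{-1}$, up to an error tending to zero. This proves the tracking.

If $j(t)>a$ for all $t<N$, then \eqref{eq:row} is clear. Otherwise the function $\max_j(\log|f_j/f_a|+(\lambda_j-\lambda_a)t)$ reaches zero before time $N$. It decreases by at most $\lambda_a-\lambda_{j(t)}$ between $t$ and $t+1$, which gives \eqref{eq:row}.
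\end{proof}

\section{Information rate: Short blocks}

Fix a nonempty set $\Sigma\subseteq\{1,\dots,r-1\}$, regarded as a pattern of short blocks. Put $d=|\Sigma|$, $\kappa=\kappa(\Sigma)$ and $Y=(Y_i)_{i\in\Sigma}$. Equation \eqref{eq:cocycle} becomes
\begin{equation}\label{eq:affine}
Y=y_t+\Lambda_tY^{(t)},\qquad\Lambda_t(i)=D_t(i+1)/D_t(i),
\end{equation}
where $y_t$ and the diagonal matrix $\Lambda_t$ are $\cA_t$-measurable. The law of $Y$ given $\cA_0$ depends only on $U_0$, and is denoted by $\nu_{U_0}$. Scaling the letters affects none of these objects, so in this section we take their determinants to be one.

\subsection{Entropy between scales}

For an integer $s\geq0$, put $\ell_i(s)=2^{-\lfloor\chi_is\rfloor}$ and $|v|_s=\max_i|v_i|/\ell_i(s)$. The grids of boxes with sides $\ell_i(s)$ in $\R^\Sigma$ are nested. Translate all of them by one independent vector $z$, uniform in $[0,1)^\Sigma$. All entropies in this section are conditional on $z$.

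For a random point with compactly supported law $\beta$, let $Q_s$ be its box at scale $s$, and $Q_s^i$ the $i$th coordinate interval of that box. For $s\leq t$, put
\[
H_s(\beta)=H(Q_s),\qquad H_{s,t}(\beta)=H(Q_t\mid Q_s)=H_t(\beta)-H_s(\beta).
\]
The function $H_{s,t}$ is $O(t-s+1)$. It is concave and translation invariant, so convolution cannot decrease it. Moving the point by a random $v$ with $|v|_t=O(1)$ changes it by $O(1)$.

We call the scale $s$ \emph{$K$-flat} for $\beta$ if, for some $i\in\Sigma$,
\begin{equation}\label{eq:flat}
H(Q^i_{s+K}\mid Q_s)\geq\chi_iK-d-4.
\end{equation}
The next lemma is a weak form of Hochman's inverse theorem, adapted to these grids.

\begin{lemma}\label{lem:inverse}
For every $c>0$ there is $c_1>0$ with the following property. For every $K$ there is $c_2>0$ such that, for all large $q$ and all $\alpha,\beta$ with
\[
H_{0,q}(\alpha)\geq cq,\qquad H_{0,q}(\alpha*\beta)\leq H_{0,q}(\beta)+c_2q,
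\]
at least $c_1q$ scales $s<q$ are $K$-flat for $\beta$.
\end{lemma}
\begin{proof}
Fix a large $K_0$, depending on $c$. By averaging, $H_{s,s+K_0}(\alpha)\geq cK_0/2$ for at least $2c_1q$ scales $s<q$, where $c_1>0$ does not depend on $K$. For such a scale, take $X,X'$ of law $\alpha$, lying in the same box $Q_s$ and conditionally independent given $(z,Q_s)$. Then $|X-X'|_s\leq1$, and conditioning on $X'$ shows that
\[
H_{s,s+K_0}(\alpha)\leq O(1)+O(K_0)\,\Prob(|X-X'|_{s+K_0}\geq1).
\]
So this probability is at least some $c_3>0$.

Let $R\geq K$ be large, and put $g_s(\alpha)=H_{s-R,s}(\alpha*\beta)-H_{s-R,s}(\beta)$. The gain under convolution is nonnegative at each single scale, so $\sum_{R\leq s<q}g_s(\alpha)\leq Rc_2q$. If $c_2$ is small in terms of $R$, then at least $c_1q$ of the scales found above satisfy $s\geq R$ and $g_s(\alpha)\leq c_3/R$. Fix one of them. We show that $s-K$ is $K$-flat.

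Since $\alpha=\E\frac12(\delta_X+\delta_{X'})$, concavity and translation invariance give a vector $v$ with
\[
|v|_s\leq1\leq|v|_{s+K_0},\qquad g_s\big(\tfrac12(\delta_0+\delta_v)\big)\leq1/R.
\]
Let $Z$ have law $\beta$, and let $\varepsilon\in\{0,1\}$ be an independent fair bit. For the boxes of $Z+\varepsilon v$, the last gain equals $\mathbf I(\varepsilon;Q_s\mid Q_{s-R})$. Also, $\mathbf I(\varepsilon;Q_{s-R})$ is at most the probability that the grid at scale $s-R$ separates $Z$ from $Z+v$. Thus
\[
\mathbf I(\varepsilon;Q_s)\leq1/R+d|v|_{s-R},
\]
which tends to zero uniformly as $R\to\infty$. By Pinsker's inequality, the laws of $(z,Q_s)$ for $Z$ and for $Z+v$ differ in total variation by at most some $\eta(R)\to0$. By translation invariance, those for $Z$ and $Z+jv$ differ by at most $j\eta(R)$.

Let $J$ be independent and uniform on $\{0,\dots,n_0-1\}$, where $n_0=\lfloor1/|v|_{s-K}\rfloor\leq2^{O(K+K_0)}$. Let $i$ attain the maximum in $|v|_{s-K}$. Given $Z$ and $z$, the point $Z+Jv$ lies in one of at most $2^d$ boxes at scale $s-K$. Each value of $Q_s^i$ has conditional probability at most $4\ell_i(s)/\ell_i(s-K)\leq2^{3-\chi_iK}$. Therefore, for $Z+Jv$,
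\[
H(Q^i_s\mid Q_{s-K})\geq\chi_iK-d-3.
\]
This conditional entropy is uniformly continuous in total variation, because $Q_{s-K}$ leaves $2^{O(K)}$ choices for $Q^i_s$. For $R$ large in terms of $K$ and $K_0$, passing from $Z+Jv$ to $Z$ changes it by at most one.
\end{proof}

For $J\subset\Sigma$ and $i\in\Sigma\setminus J$, let $\phi_K(i,J,U)$ be the entropy of $Q_K^i$ under $\nu_U$, given the exact coordinates $Y_J=(Y_j)_{j\in J}$.

\begin{lemma}\label{lem:rate}
There are functions $e_K\geq0$ with $\E e_K(U_0)=o(K)$ such that
\begin{equation}\label{eq:phi}
\phi_K(i,J,U_0)\geq\big(\kappa(J\cup\{i\})-\kappa(J)\big)K-e_K(U_0).
\end{equation}
Moreover, $\E H_q(\nu_{U_0})=\kappa q+o(q)$.
\end{lemma}
\begin{proof}
By \eqref{eq:affine}, $Q_K^i$ and $\cA_t$ determine $Y_i^{(t)}$ up to $2^{-\chi_i(K-t)+o(K)}$. Hence $X=(z,Y_J,Q_K^i)$ tracks the constant pattern $J\cup\{i\}$ for $t<K$. On the other hand,
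\[
\iota_K(X)\leq\iota_K(Y_J)-\log\Prob(Q_K^i\mid z,Y_J,\cA_0).
\]
By Lemma~\ref{lem:track} and \eqref{eq:smb}, the nonnegative last term is at least $(\kappa(J\cup\{i\})-\kappa(J))K-o(K)$. The shortfall is $O(K)$, so it is also $o(K)$ in $L^1$. Taking expectations given $\cA_0$ proves \eqref{eq:phi}.

The chain rule now gives $\E H_q(\nu_{U_0})\geq\kappa q-o(q)$. Conversely,
\[
H(Q_q\mid\cA_0)\leq\mathbf I(W_q;Y\mid\cA_0)+H(Q_q\mid\cA_q).
\]
The first term is $\kappa q$, and the second is $o(q)$ by \eqref{eq:affine}.
\end{proof}

\begin{lemma}\label{lem:few}
Suppose that
\begin{equation}\label{eq:deficit}
\kappa<\kappa(\Sigma\setminus\{i\})+\chi_i\quad\text{for every }i\in\Sigma.
\end{equation}
Then
\[
\lim_{K\to\infty}\limsup_{q\to\infty}\frac1q\,\E\,\#\{s<q\mid s\text{ is $K$-flat for }\nu_{U_0}\}=0.
\]
\end{lemma}
\begin{proof}
Let $\tau_i=\tau_i(s)$ be the first time $t$ with $|\Lambda_t(i)|\leq2^{-\chi_is}$. We use the central limit theorem of \cite{GG}; see also \cite[Chapter 13]{BQ}. For a finitely supported Zariski dense walk in $SL_r(\R)$, it states that $\big((\log s_i(W_t)-\lambda_it)/\sqrt t\big)_i$ converges in law to a Gaussian vector whose support is the whole hyperplane of vectors with zero sum. In particular, $(\tau_i-s)/\sqrt s$ is tight. The ergodic theorem, applied forwards and backwards from time $s$, then gives
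\[
\chi_i(\tau_i-s)=\log|\Lambda_s(i)|+\chi_is+o(\sqrt s).
\]
So $((\tau_i-s)/\sqrt s)_{i\in\Sigma}$ has a nondegenerate Gaussian limit. Changing $U_0$ changes each $\tau_i$ by $O(1)$. Consequently, given $\cA_0$ and uniformly in $U_0$, the following hold as $s\to\infty$. Each $\tau_i$ is the smallest of these times with probability bounded away from zero, and the probability that two of them are within any fixed distance tends to zero.

Now condition on $\cA_0$, and let $s$ be large in terms of $K$. List $\Sigma$ as $\pi=(\pi_1,\dots,\pi_d)$ in order of increasing $\tau_i$, breaking ties by index. Put $\theta_k=\tau_{\pi_k}$ and $J_k=\{\pi_{k+1},\dots,\pi_d\}$. Then $\theta_k$ is a stopping time, at which $\pi_1,\dots,\pi_k$ are known. We have
\[
H_{s,s+K}(\nu_{U_0})\geq\sum_{k=1}^d\Phi_k,\qquad
\Phi_k=H\big(Q^{\pi_k}_{s+K}\mid Q_s,\pi,Q^{\pi_1}_{s+K},\dots,Q^{\pi_{k-1}}_{s+K}\big).
\]
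Given $\cA_{\theta_k}$ and $Y_{J_k}$, there are $O(1)$ possibilities for $(Q_s,\pi)$. For $l<k$ there are $O(1)$ possibilities for $Q^{\pi_l}_{s+K}$ if $\theta_k-\theta_l\geq K\max_i\chi_i$, and $2^{O(K)}$ otherwise. The latter case has probability at most $1/K$ for large $s$. By \eqref{eq:affine} and the strong Markov property,
\begin{equation}\label{eq:Phi}
\Phi_k\geq H(Q^{\pi_k}_{s+K}\mid\cA_{\theta_k},Y_{J_k})-O(1)\geq\E\,\phi_K(\pi_k,J_k,U_{\theta_k})-O(1),
\end{equation}
with constants independent of $K$. When we insert \eqref{eq:phi} and sum over $k$, the main terms telescope to $\kappa K$.

For $k=1$, the bound \eqref{eq:Phi} holds separately on each event $\{\pi_1=i\}$, since these events belong to $\cA_{\theta_1}$. Suppose \eqref{eq:flat} holds with index $i$. Then $H(Q^i_{s+K}\mid Q_s,\pi)\geq\chi_iK-O(1)$, while for each value of $\pi$ this entropy is at most $\chi_iK+1$. So the event $\{\pi_1=i\}$ contributes at least $\Prob(\pi_1=i)\chi_iK-O(1)$ to $\Phi_1$. By \eqref{eq:deficit}, this improves the main term by at least $c_0K$, with $c_0>0$ independent of $K$. Averaging over $\cA_0$, we obtain
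\[
\E H_{s,s+K}(\nu_{U_0})\geq\kappa K+c_0K\,\Prob(s\text{ is $K$-flat})-\sum_i\E e_K(U_{\tau_i(s)})-O(1).
\]
Sum this over the large $s<q$. The left side totals at most $K(\kappa q+o(q))$ by Lemma~\ref{lem:rate}. Each time $t$ equals $\tau_i(s)$ for $O(1)$ values of $s$, and $\tau_i(s)=O(q)$. By stationarity, the terms involving $e_K$ total $O(q)\,\E e_K(U_0)$. Dividing by $Kq$ proves the lemma.
\end{proof}

\subsection{The information rate}

We write $H_s(Y\mid\cF)$ for the expectation of $H_s$ of the conditional law of $Y$ given $\cF$, and similarly for $H_{s,t}$.

\begin{lemma}\label{lem:sep}
For some integer $C>1$, we have $H_{CN}(Y\mid\cA_0,G_{N+1},G_{N+2},\dots)\geq hN-o(N)$.
\end{lemma}
\begin{proof}
Fix $i\in\Sigma$. Let $\Delta'_i$ be the minor on rows $1,\dots,i-1,i+1$ and columns $1,\dots,i$. Let $\bar L$ be the limit of the lower factors of $G_{N+1}\cdots G_{N+k}$. Then $Y_i=(\Delta_i'/\Delta_i)(U_0W_N\bar L)$. For $W,W'\in SL_r(\R)$, consider the following polynomial in the entries of two unipotent matrices:
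\[
p_{W,W'}(U,\bar L)=\Delta'_i(UW\bar L)\Delta_i(UW'\bar L)-\Delta'_i(UW'\bar L)\Delta_i(UW\bar L).
\]
Suppose it vanishes identically, and put $R=W'W^{-1}$. The function $\Delta_i'/\Delta_i$ is unchanged by right multiplication by invertible upper triangular matrices. So for each $U$, its values at $UX$ and $URX$ agree as rational functions of $X$. Both fractions are in lowest terms, so their denominators are proportional. Thus $R$ preserves the span of the first $i$ rows of every $U$. These spans form an open set of $i$-planes, so $R=\pm I$.

A real polynomial $\Psi$ with nonempty zero set $\mathcal Z$ satisfies $|\Psi(x)|\geq c(1+\|x\|)^{-C}\operatorname{dist}(x,\mathcal Z)^{C'}$ for suitable constants \cite{Ho}. Apply this to
\[
\Psi(W,W')=\|p_{W,W'}\|^2+(\det W-1)^2+(\det W'-1)^2,
\]
where the norm is that of the coefficient vector. For distinct words of length $N$, the separation property of the alphabet gives $\|p_{W,W'}\|\geq2^{-O(N)}$.

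Next we use Guivarc'h's regularity theorem \cite{Gu}, \cite[Theorem 14.1]{BQ}. For a finitely supported Zariski dense walk in $SL_r(\R)$, the stationary measure on the projective space of any irreducible representation gives mass $O(\epsilon^c)$ to the $\epsilon$-neighbourhood of a hyperplane, uniformly in the hyperplane. A polynomial of degree at most $k$ in $\bar L$ is a linear function of $\bar Lv$, where $v=\bigotimes_je_{[j]}^{\otimes k}$. This highest weight vector generates an irreducible representation, in which the line $\R\bar Lv$ has the stationary law. The same applies to $U_0^\top$ and the transposed letters. Since $U_0$ and $\bar L$ are independent, applying the theorem to each in turn gives
\[
\Prob\big(|p_{W,W'}(U_0,\bar L)|\leq\epsilon\|p_{W,W'}\|\big)=O(\epsilon^{c}).
\]
Take $\epsilon$ exponentially small in $N$, and sum over the $2^{2hN}$ pairs of words. The minors are at most $2^{O(N)}$. So with probability tending to one, the $2^{hN}$ possible values of $Y_i$ are $2^{-O(N)}$ apart, and lie in distinct intervals at scale $CN$.
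\end{proof}

\begin{proposition}\label{prop:short}
We have $\kappa(\Sigma)\geq\min\{h,\sum_{i\in\Sigma}\chi_i\}$.
\end{proposition}
\begin{proof}
We use induction on $|\Sigma|$, starting from the empty set. If \eqref{eq:deficit} fails, the induction hypothesis gives the result. So assume \eqref{eq:deficit} and, for a contradiction, $\kappa<h$.

Put $q=\lfloor\epsilon N\rfloor$ and $\eta=2^{-q\max_i\chi_i}$. Let $\zeta$ record the signs of the $\Lambda_N(i)$, together with $U_N$ and the $\log|\Lambda_N(i)|$ to precision $\eta$. Then $H(\zeta)=O(q+\log N)$, which is at most $(h-\kappa)N/2$ for a small fixed $\epsilon$ and large $N$. Let $\cF$ be generated by $\cA_0$, $\zeta$ and $G_{N+1},G_{N+2},\dots$. Lemmas~\ref{lem:rate} and~\ref{lem:sep} give
\[
H_{N,CN}(Y\mid\cF)\geq hN-H(\zeta)-\kappa N-o(N)\geq(h-\kappa)N/2-o(N).
\]
Hence there are $c>0$, independent of $N$, and a deterministic $t\in[N,CN]$ with $H_{t,t+q}(Y\mid\cF)\geq3cq$.

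Let $\cF'\subset\cF$ be generated by $\cA_0$, $\zeta$ and $G_{N+1},\dots,G_t$. By the Lipschitz dependence noted in section 3, $\cF'$ determines $U_t$ up to $O(\eta)$, and $\Lambda_t$ up to a factor $I+O(\eta)$. Fix the values of $U_t$ and $\Lambda_t$ that actually occur, and apply the map $\Lambda_t^{-1}$ to the conditional laws below. Let $\alpha$ be the image of the law of $y_t$ given $\cF'$. The letters after time $t$ are independent of $\cA_t$. So by \eqref{eq:affine}, up to moving points by $O(\eta)$,
\begin{itemize}
\item the image of the law of $Y$ given $\cF$ is a translate of $\alpha$;
\item the image of the law of $Y$ given $\cF'$ is $\alpha*\nu_{U_t}$.
\end{itemize}
The map $\Lambda_t^{-1}$ turns $H_{t,t+q}$ into $H_{0,q}$ with an error $O(1+\sum_i|\log|\Lambda_t(i)|+\chi_it|)$, whose expectation is $o(q)$. Therefore $\E H_{0,q}(\alpha)\geq2cq$ for large $N$. By concavity and Lemma~\ref{lem:rate}, we also have
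\[
\E H_{0,q}(\alpha*\nu_{U_t})\leq H_{t,t+q}(Y\mid\cA_0)+o(q)=\kappa q+o(q)=\E H_{0,q}(\nu_{U_t})+o(q).
\]
Thus the nonnegative gain $H_{0,q}(\alpha*\nu_{U_t})-H_{0,q}(\nu_{U_t})$ is $o(q)$ in probability. Since $H_{0,q}(\alpha)=O(q)$, the event $H_{0,q}(\alpha)\geq cq$ has probability at least some fixed $p_0>0$. By Lemma~\ref{lem:inverse}, for each $K$ and all large $N$, the measure $\nu_{U_t}$ has at least $c_1q$ scales $s<q$ that are $K$-flat, with probability at least $p_0/2$. Neither $c_1$ nor $p_0$ depends on $K$, and $U_t$ has the law of $U_0$. This contradicts Lemma~\ref{lem:few}.
\end{proof}

\section{Information rate: General patterns}

We shorten a long block by comparing two random sequences which give it the same value.

\begin{theorem}\label{thm:info}
For every alphabet and every pattern, $\kappa(\cP)\geq\min\{h,w(\cP)\}$.
\end{theorem}
\begin{proof}
We use induction on the length $b-a$ of the longest block. Proposition~\ref{prop:short} is the first case. Let $\cP=\{\mathsf c_{ab}\}\cup\cR$, where $b-a\geq2$ and $\cR$ consists of short blocks. Take a second sequence of letters, conditionally independent of the first and identically distributed given $(\cA_0,Y_\cP)$. Mark its objects with primes. The two sequences have the same past, and $Y'_\cP=Y_\cP$. Let $\Omega$ be the event $\mathsf r'_{ab}\neq\mathsf r_{ab}$.

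If $\Prob(\Omega)=0$, then $(\cA_0,Y_\cP)$ determines $\mathsf r_{ab}$, and hence $Y_{b-1}$. It follows that
\[
\kappa(\cP)\geq\kappa(\{\mathsf c_{a,b-1},\mathsf c_{b-1,b}\}\cup\cR).
\]
The pattern on the right has the same weight and shorter blocks, so the induction hypothesis applies.

Suppose $\Prob(\Omega)>0$. Put $X=W'_N$, and let $\xi$ be the last row of $L'_N[a,b]^{-1}$. We apply Lemma~\ref{lem:row} up to time $CN$, where $C$ is an integer with $C\chi_a\geq\lambda_a-\lambda_b$. The row $f=\xi L[a,b]$ has $f_b=1$. Since $\mathsf c_{ab}=\mathsf c'_{ab}$, equation \eqref{eq:cocycle} gives
\begin{equation}\label{eq:fa}
|f_a|=\big|((L'_N)^{-1}L')_{ba}\big|\leq2^{-(\lambda_a-\lambda_b)N+o(N)}.
\end{equation}
As $N\to\infty$, the row $f$ converges to $\mathsf r'_{ab}L[a,b]$, which on $\Omega$ differs from $(0,\dots,0,1)$. So on $\Omega$, the number of times with $j(t)=b$ remains bounded.

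For $t<CN$, let $\cP_t$ contain the block $\mathsf r_{a,j(t)}$ if $j(t)<b$, and the blocks of $\cR$ if $t<N$. For a block $Y_i$ of $\cR$ we have $Y_i=Y'_i$, so $(X,\cA_0)$ determines $Y_i$ up to $2^{-\chi_iN+o(N)}$. By \eqref{eq:affine} and Lemma~\ref{lem:row}, $X$ tracks $(\cP_t)$. On $\Omega$, inequalities \eqref{eq:row} and \eqref{eq:fa} give
\[
\sum_{t<CN}w(\cP_t)\geq w(\cP)N-o(N).
\]
The induction hypothesis applies to each $\cP_t$. Since $w(\cP_t)\leq w(\cP)$, it gives $\kappa(\cP_t)\geq w(\cP_t)\min\{h/w(\cP),1\}$. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:lowinfo}
\iota_{CN}(X)\geq\min\{h,w(\cP)\}N-o(N)\quad\text{on }\Omega.
\end{equation}
On the other hand, Bayes' rule, \eqref{eq:code}, conditional independence and \eqref{eq:smb} give, in that order,
\begin{align*}
\iota_{CN}(X)&=hN+\log\Prob(W'_N\mid W_{CN},\cA_0)\\
&\leq hN+\log\Prob(W'_N\mid W_{CN},Y_\cP,\cA_0)+o(N)\\
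&=hN+\log\Prob(W'_N\mid Y'_\cP,\cA_0)+o(N)\\
&=\kappa(\cP)N+o(N).
\end{align*}
Since $\Omega$ has positive probability, comparison with \eqref{eq:lowinfo} proves the claim.

Finally, suppose the long block is a row. Take inverse transposes of all matrices and reverse the order of the basis. This preserves \eqref{eq:cocycle}, the boundedness of the unipotent factors, the weights and the information rates. It replaces $\lambda_i$ by $-\lambda_{r+1-i}$, and exchanges the two kinds of block. Lemma~\ref{lem:row} and the argument above then apply unchanged.
\end{proof}

\section{Lower bound for the stabilizability radius}

\begin{theorem}\label{thm:main}
If $\cM$ is a Zariski dense set of $m$ real matrices, singular or not, then
\[
\frac{\check\rho}{\sqrt m}\leq\tilde\rho\leq\check\rho.
\]
\end{theorem}
\begin{proof}
Suppose the first inequality fails. After scaling, $\tilde\rho<1$ and $\check\rho>\sqrt m$. For $r=1$, Lemma~\ref{lem:unif} already contradicts \eqref{eq:low}. For $r\geq2$, fix a large $T$ and take the alphabet of Lemma~\ref{lem:alph}. Put
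\[
\kappa_0=\min\{h,\lambda_1-\lambda_2\},\qquad S=\lfloor(\kappa_0-\epsilon)N/\log m\rfloor,
\]
where $0<\epsilon<\kappa_0$. By Lemma~\ref{lem:unif}, we can choose a random $B\in\cB_S$ with $\|BU_0^{-1}Le_1\|=O(1)$. By \eqref{eq:cocycle},
\[
BW_N=BU_0^{-1}LD_N\,(L^{(N)})^{-1}U_N.
\]
Let $\xi$ be the row of $BU_0^{-1}$ for which $\|\xi LD_N\|$ is largest, and put $f=\xi L$. Then
\begin{equation}\label{eq:norm}
|f_1|=O(1),\qquad\|BW_N\|=O(\|fD_N\|).
\end{equation}
Let $X$ consist of $B$ and the number of this row. It takes at most $rm^S$ values, so \eqref{eq:code} gives
\[
\iota_N(X)\leq-\log\Prob(X\mid\cA_0)\leq(\kappa_0-\epsilon)N+o(N).
\]

Now apply Lemma~\ref{lem:row} with $a=1$ and $b=r$. If $j(N)>1$, then $j(t)>1$ for all $t<N$, and Theorem~\ref{thm:info} gives $\kappa(\mathsf r_{1,j(t)})\geq\kappa_0$. On this event, Lemma~\ref{lem:track} gives $\iota_N(X)\geq\kappa_0N-o(N)$. Hence $j(N)=1$ with probability tending to one. In that case $|f_j|2^{\lambda_jN}\leq|f_1|2^{\lambda_1N}$ for all $j$, and \eqref{eq:norm} yields
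\[
\|BW_N\|\leq2^{\lambda_1N+o(N)}.
\]
The product $BW_N$ belongs to $\Gamma_{S+TN}$. Compare with \eqref{eq:low}, and let $N\to\infty$ and then $\epsilon\to0$. Using \eqref{eq:alph}, we obtain
\[
\Big(T+\frac{\kappa_0}{\log m}\Big)\log\check\rho\leq\lambda_1\leq\Big(T+\frac{\kappa_0}{\log m}\Big)\frac{\log m}{2}+O(\log T).
\]
For large $T$, this contradicts $\check\rho>\sqrt m$.
\end{proof}

In particular, if feedback achieves a rate below $1/\sqrt m$ for a Zariski dense system, then a single periodic switching law stabilizes every initial state. We next show that the hypothesis is typical, whatever the ranks.

\begin{corollary}\label{cor:ae}
Fix $r_1,\dots,r_m\in\{1,\dots,n\}$. For Lebesgue almost every choice of $E_i\in\R^{n\times r_i}$ and $F_i\in\R^{r_i\times n}$, the matrices $M_i=E_iF_i$ form a Zariski dense set, and so satisfy \eqref{eq:main}. Moreover, \eqref{eq:main} holds at every point of $(\R^{n\times n})^m$ at which $\check\rho$ is continuous.
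\end{corollary}
\begin{proof}
Assume $r_1$ is the least rank, and take $P=E_1F_1$. Choose $g_1,\dots,g_m$ generating a Zariski dense semigroup in $SL_{r_1}(\R)$, and a parameter value at which $M_i=g_i\oplus0$. At this value every product has rank at least $r_1$, and for each $k$ no nonzero homogeneous polynomial of degree $k$ vanishes on $\Gamma$. Each of these countably many conditions is guaranteed by the non-vanishing of a determinant. That determinant is a polynomial in the parameters and is nonzero at our value, so its zero set has measure zero. This proves the first statement.

For the second, approximate the given tuple by Zariski dense ones, and use the upper semicontinuity of $\tilde\rho$.
\end{proof}

\begin{corollary}\label{cor:irr}
Inequality \eqref{eq:main} holds for every irreducible set with a product of rank at most three. In particular, it holds for all irreducible sets with $n\leq3$, and for all irreducible sets with $n=4$ that contain a singular matrix.
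\end{corollary}
\begin{proof}
We may assume $r\in\{2,3\}$ and that $\cM$ is not Zariski dense. For $x\neq0$ the vectors $AEx$ span $\R^n$, so $\Gamma$ is irreducible. The Zariski closure of the nonzero multiples of $\Gamma$ in $GL_r(\R)$ is a proper subgroup $\mathcal H$ with finitely many components.

Since $r$ is prime, Clifford's theorem leaves three cases for its identity component $\mathcal H^0$. First, $\mathcal H^0$ may consist of scalars, and then $\mathcal H$ preserves a definite quadratic form up to scale. Second, $\mathcal H^0$ may act by distinct characters on $r$ independent lines, which $\mathcal H$ permutes. Third, $\mathcal H^0$ may be irreducible. It is then conjugate, modulo scalars, to $SO(2)$, $SO(3)$ or $SO^0(2,1)$, and $\mathcal H$ preserves the corresponding form up to scale.

In every case some $x$ satisfies $\|gx\|\geq c\|g\|$ for all $g\in\mathcal H$. For a definite form take any $x\neq0$. For permuted lines take a sum of nonzero vectors, one from each line. For the Lorentz form take a timelike vector. If $\tilde\rho<1<\check\rho$, then Lemma~\ref{lem:unif} applied to $x$ contradicts \eqref{eq:low}. By scaling, $\tilde\rho=\check\rho$.
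\end{proof}

\section{Low dimensional examples}

Our examples are built from one family of planar matrices. Let $k\geq2$ be an integer, and let $b<k$ be close to $k$. Put
\begin{equation}
A_i=\frac1{\sqrt b}\begin{pmatrix}b&2-bp_i\\0&1\end{pmatrix},\qquad p_i=1+\frac{2i-1}k,\qquad i=1,\dots,k.
\end{equation}
These matrices have determinant one, and their inverses are nonnegative because $bp_i>2$. The matrix $A_i$ multiplies $y_2$ by $b^{-1/2}$, and sends the slope $x=y_1/y_2$ to $2+b(x-p_i)$. Every slope in $[1,3]$ is sent by some $A_i$ into
\begin{equation}\label{eq:cover}
[2-b/k,\,2+b/k]\subset(1,3).
\end{equation}
So every vector with slope in $[1,3]$ can be stabilized at rate $b^{-1/2}$.

\begin{example}\label{ex:red}
Let $m\geq3$ and $k=m-1$. Take $\cM=\{A_0,A_1,\dots,A_k\}$, where $A_0$ has eigenvectors $(1,0)^\top$ and $(2,1)^\top$, with eigenvalues $b^{-1/2}$ and $\Theta>1$ respectively.
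\end{example}

The vector $(1,0)^\top$ is stabilized by $A_0$, and a power of $A_0$ brings every other direction into $[1,3]$. Hence $\tilde\rho\leq b^{-1/2}$. A product of length $t$ with a proportion $p$ of factors $A_0$ has diagonal entries $b^{(1/2-p)t}$ and $\Theta^{pt}b^{-(1-p)t/2}$. So $\check\rho\to b^{1/2}$ as $\Theta\to\infty$, and $\check\rho/\tilde\rho$ can exceed any number less than $m-1$. Since $m-1>\sqrt m$, inequality \eqref{eq:main} can fail for reducible sets.

If $A_0$ is instead an irrational rotation, then again $\tilde\rho\leq b^{-1/2}$. For this tuple and nearby ones, $\check\rho$ is at least the square root of the least absolute determinant. So in the plane, any constant below $\sqrt{m-1}$ fails on an open set. To reach $\sqrt m$, we must avoid spending a matrix on steering. Singular matrices and a third coordinate make this possible.

\begin{example}\label{ex:sharp}
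Let $k=m\geq2$, $a=(2,1)^\top$, $\varphi=(1,1)$, and let $\epsilon>0$ be small. Take the $3\times3$ matrices
\begin{equation}
M_1=\begin{pmatrix}A_1&0\\0&m\end{pmatrix},\qquad
M_i=\begin{pmatrix}I\\-\epsilon\varphi\end{pmatrix}\begin{pmatrix}A_i&-a\end{pmatrix},\quad i=2,\dots,m.
\end{equation}
\end{example}

\begin{theorem}\label{thm:sharp}
Let $m\geq2$, $n\geq3$ and $C_0<\sqrt m$. Then $\check\rho>C_0\tilde\rho$ on a nonempty open subset of $(\R^{n\times n})^m$. Thus $\sqrt m$ is the least constant for which \eqref{eq:main} holds for almost every $m$-tuple.
\end{theorem}
\begin{proof}
We first bound $\tilde\rho$ in Example~\ref{ex:sharp}. The matrices $M_2,\dots,M_m$ have the common image $\Pi=\{(y,-\epsilon\varphi y)\mid y\in\R^2\}$. For $i\geq2$, the product $M_iM_1^j$ acts on $\Pi$, in the coordinate $y$, as
\[
A_iA_1^j+\epsilon m^ja\varphi.
\]
The matrix $A_1$ increases each slope in $[1,3]$ by at least $1-b/m$. Hence there is $j_0$ such that every slope in $[1,3]$ is sent into the interval \eqref{eq:cover} by some $A_iA_1^j$ with $i\geq2$ and $j\leq j_0$. For small $\epsilon$, the corresponding product $M_iM_1^j$ keeps the slope in $[1,3]$ and multiplies $|y_2|$ by at most $(1+O(\epsilon))b^{-(j+1)/2}$.

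Every nonzero vector $(y,y_3)$ can be brought into this part of $\Pi$. If $y_3\neq0$, the slope of $M_2M_1^j(y,y_3)$ tends to $2$, because $m>\sqrt b$. If $y_3=0$, then $M_2$ or $M_2^2$ makes the third coordinate nonzero, because $A_2$ does not fix the slope $-1$. Therefore $\tilde\rho\leq(1+O(\epsilon))b^{-1/2}$.

To bound $\check\rho$, recall that in a suitable basis $\wedge^2M$ is the transpose of the adjugate of $M$. Here
\[
\operatorname{adj}M_1=\begin{pmatrix}mA_1^{-1}&0\\0&1\end{pmatrix},\qquad
\operatorname{adj}M_i=\begin{pmatrix}A_i^{-1}a\\1\end{pmatrix}\begin{pmatrix}\epsilon\varphi&1\end{pmatrix}\quad(i\geq2).
\]
The first matrix is nonnegative, the others are positive, and all have $(3,3)$ entry one. Add a very small positive number to each entry of $M_1^{-1}$, and pad all the matrices with zeros to size $n\times n$. Each $\wedge^2M_i$ is now the direct sum of a zero matrix and a positive $3\times3$ matrix with $(3,3)$ entry greater than $1-\epsilon$.

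For small $c>0$, these maps send the cone $\{v\mid v_1,v_2,v_3\geq c\|v\|\}$, minus the origin, into its interior, and multiply $v_3$ by more than $1-\epsilon$. Both properties persist for nearby tuples. Since $\|A\|^2\geq\|\wedge^2A\|$, we have $\check\rho\geq\sqrt{1-\epsilon}$ on a neighbourhood. By upper semicontinuity, $\tilde\rho\leq(1+O(\epsilon))b^{-1/2}$ on a smaller one. Choose $b$ close to $m$, and then $\epsilon$ small. The last assertion follows from Corollary~\ref{cor:ae}.
\end{proof}

\section{Conclusion}

We have shown that feedback improves the best rate of a Zariski dense system of $m$ matrices by a factor of at most $\sqrt m$. The bound does not depend on the dimension, the ranks or the sizes of the matrices, and it is optimal for $n\geq3$. Ratios above $\sqrt m$ do occur, but only on a set of measure zero, and only at points where the lower spectral radius is discontinuous.

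Two questions remain open. We have proved \eqref{eq:main} for all irreducible sets only when the minimal rank is at most three. Does it hold for every irreducible set? The information estimate would have to be adapted to other Zariski closures, such as symplectic groups and tensor products. Also, for $n=2$ our results place the optimal constant for almost every tuple between $\sqrt{m-1}$ and $\sqrt m$. What is its exact value?

\end{document}
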